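# A Short Proof of the I.I.D. Representation of a Bivariate Distribution Function Estimator under Random Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be randomly left truncated by $T$ and let $X$ be a covariate. Suppose that $Y$ has a continuous distribution, that $T$ is quasi-independent of $(Y,X)$, and that the support of $T$ begins strictly to the left of that of $Y$. Gürler and Prewitt (2000) showed that the error of the product-limit estimator of the joint distribution function $F(y,x)$ is then an i.i.d. mean, up to a remainder of order $n^{-1}\log n$ almost surely and $n^{-1}$ in every $L^p$. These bounds are uniform in $x$ and in $y\le b$, for any $b$ below the right endpoint of the support of $Y$. We give a short, self-contained proof. An exact identity reduces the remainder to one bilinear term, which is bounded by splitting the sample and applying the inequalities of Doob and Khintchine. Under the same assumptions, the argument also gives an exponential tail bound and the almost sure order $n^{-1}\log\log n$.

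*AMS subject classifications:* 62G05, 62G20, 62G30.

*Key words and phrases:* bivariate distribution, random truncation, i.i.d. representation, decoupling.

## 1. INTRODUCTION

Data are left truncated when a subject enters the sample only if its value $Y$ is at least as large as a random threshold $T$. This happens in follow-up studies which miss those who fail before recruitment. It also happens in astronomical surveys which miss faint objects, the setting in which Lynden-Bell (1971) introduced his product-limit estimator. Woodroofe (1985) developed the large sample theory of that estimator. Chao and Lo (1988), Gijbels and Wang (1993) and Stute (1993) represented its error as an i.i.d. mean plus a small remainder.

When a covariate $X$ is also recorded, the object of interest is the joint distribution function (d.f.) of $(Y,X)$. Gürler (1997) gave an estimator and an i.i.d. representation for it. For the case where the support of $T$ begins strictly before that of $Y$, Gürler and Prewitt (2000, Theorem 1) obtained the almost sure and moment bounds on the remainder which are needed in kernel density estimation. They split the remainder into five terms. These are handled with the univariate representation and a moment lemma of Gijbels and Wang (1993), a discretization, and the oscillation inequality of Stute (1982).

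The other established approach is to expand the estimator and treat the second order terms as degenerate $U$-processes. See Stute (1993), Arcones and Giné (1995) and Stute and Wang (2008) for the univariate case, and Sánchez Sellero *et al.* (2005) for a uniform representation with covariates. Tail and moment bounds for such processes are available from the general theory in Arcones and Giné (1994), Major (2005) and Clémençon *et al.* (2008). On that route the main work lies in the quoted inequalities and in the entropy and chaining arguments which go with them.

The proof given here needs no univariate representation, Taylor expansion, discretization, entropy bound or $U$-process theorem. It has two steps. First, the remainder satisfies an exact equation in which each step is a convex combination. This bounds it pathwise by two squares and one bilinear term. Second, once the sample is split in two, the bilinear term is an empirical process of one part whose weights come from the other part. One elementary maximal inequality controls both the process and the weights.

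The individual devices are classical. The exact equation is a second order relative of the Duhamel equation for product integrals (Gill and Johansen (1990)). Averaging over splits is a standard way to decouple; see Bourgain and Tzafriri (1987), and de la Peña and Giné (1999) for decoupling and symmetrization in general. Applying Doob's inequality one coordinate at a time goes back to Wichura (1969) and Cairoli (1970). Our contribution is the reduction in Lemma 1, after which these devices suffice.

Section 2 sets up the model, states three lemmas and deduces the theorem. Section 3 gives the consequence for kernel estimators and two further remarks. The lemmas are proved in the Appendix.

## 2. PRELIMINARIES AND THE MAIN THEOREM

Let $Y,T\ge0$. Let $F$ be the d.f. of $(Y,X)$, with continuous marginal $F_Y=1-\bar F_Y$, and let $G$ be the d.f. of $T$. The observations $(T_i,Y_i,X_i)$ are i.i.d. with law

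$$\alpha^{-1}I(t\le y)\,G(dt)\,F(dy,dx), \tag{2.1}$$

where $\alpha>0$ is the normalizing constant. This is the quasi-independence assumption, and it holds when $T$ is independent of $(Y,X)$ before truncation. Write $W$ and $W_Y$ for the d.f.'s of $(Y_i,X_i)$ and $Y_i$, and $W_n$ and $W_{Y,n}$ for their empirical versions. The endpoints of the support of a univariate d.f. $H$ are denoted by $a_H$ and $b_H$.

Like Gürler and Prewitt, we take $F$ to be identifiable in the sense of Woodroofe (1985). Thus $a_G\le a_{F_Y}$, and hence $a_{W_Y}=a_{F_Y}$. They state this condition in terms of $W_Y$, with the last equality implicit. The equality is necessary for the theorem, because the estimator and its linear term both vanish to the left of $a_{W_Y}$.

Assume from now on that $a_G<a_{W_Y}$, and fix $b<b_{W_Y}$. Without loss of generality $b>a_{W_Y}$. On $J=[a_{W_Y},b]$ we have

$$C(u):=P(T_i\le u\le Y_i)=\alpha^{-1}G(u)\bar F_Y(u)\ \ge\ \varepsilon:=\alpha^{-1}G(a_{W_Y})\bar F_Y(b)>0 .$$

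The letter $K$ denotes constants which depend only on $\varepsilon$. With $a(u)=\bar F_Y(u)/C(u)=\alpha/G(u)$, it follows from (2.1) that

$$F(y,x)=\int_0^y a(u)\,W(du,x),\qquad y\le b. \tag{2.2}$$

We discard the null event that two of the $Y_i$ coincide or that some $Y_i\le a_{W_Y}$. Put

$$nC_n(u)=\#\{i:T_i\le u\le Y_i\},\qquad \bar F_{Y,n}(y)=\prod_{i:Y_i\le y}\Big[1-\frac1{nC_n(Y_i)}\Big],$$

and note that $nC_n(Y_i)\ge1$. The estimator of Gürler (1997) is

$$F_n(y,x)=\int_0^y a_n(u)\,W_n(du,x),\qquad a_n(u)=\frac{\bar F_{Y,n}(u-)}{C_n(u)}. \tag{2.3}$$

The function $\bar F_{Y,n}$ drops by $a_n(Y_i)/n$ at $Y_i$. Hence $F_n(y,\infty)=1-\bar F_{Y,n}(y)$, and in particular $0\le F_n\le1$.

To describe the linear term, let $\Delta_n=C_n-C$ and define on $J$

$$L_i(y)=\frac{I(Y_i\le y)}{C(Y_i)}-\int_0^y\frac{I(T_i\le u\le Y_i)}{C^2(u)}\,W_Y(du),$$

$$\eta_i(u)=a(u)\Big[L_i(u-)+\frac{I(T_i\le u\le Y_i)-C(u)}{C(u)}\Big].$$

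Both are taken to be zero outside $J$. The processes $\eta_i$ are i.i.d., with $E\eta_i(u)=0$ and $|\eta_i|\le2\varepsilon^{-3}$. The averages over $i\le n$ are, on $J$,

$$\bar L_n(y)=\int_0^y\frac{d(W_{Y,n}-W_Y)}{C}-\int_0^y\frac{\Delta_n}{C^2}\,dW_Y,\qquad 
\bar\eta_n(u)=a(u)\Big[\bar L_n(u-)+\frac{\Delta_n(u)}{C(u)}\Big]. \tag{2.4}$$

The linear term is the mean of centered i.i.d. processes given by

$$\bar\xi_n(y,x)=\int_0^y a(u)\,(W_n-W)(du,x)-\int_0^y\bar\eta_n(u)\,W(du,x). \tag{2.5}$$

This is the leading term in (2.8) of Gürler and Prewitt (2000), with its two subtracted terms collected in $\bar\eta_n$. The left limit in (2.4) does not affect it, since $W_Y$ is continuous. The remainder $R_n$ is defined by

$$F_n(y,x)-F(y,x)=\bar\xi_n(y,x)+R_n(y,x), \tag{2.6}$$

and it vanishes for $y\le a_{W_Y}$. We shall compare it with the bilinear term

$$V_n(y,x)=\int_0^y\bar\eta_n(u)\,(W_n-W)(du,x).$$

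For a function $h$ on $J$ or on $J\times(-\infty,\infty]$, let $\|h\|=\sup|h|$. If $h$ is random, let $\|h\|_p=(E\|h\|^p)^{1/p}$. For a real random variable, $\|\cdot\|_p$ is the usual $L^p$ norm. All suprema whose moments we take are measurable: the functions concerned are either d.f.'s of finite signed measures, or continuous outside the observed values and the atoms of $G$.

The first lemma is a pathwise statement.

**LEMMA 1.** *Under the assumptions above, for every $n\ge1$,*

$$\|R_n\|\le K\big(\|V_n\|+\|\Delta_n\|^2+\|\bar\eta_n\|^2\big).$$

*Proof.* See Appendix.

The second is a maximal inequality for a bivariate empirical process with arbitrary bounded weights.

**LEMMA 2.** *Let $(w_i,A_i,B_i)$, $1\le i\le m$, be i.i.d. random vectors in $\mathbb R^3$ with $|w_i|\le c$, and let $\phi_i(s,t)=w_iI(A_i\le s,B_i\le t)$. Then for $p\ge2$,*

$$\Big\|\sup_{s,t}\Big|\sum_{i=1}^m[\phi_i(s,t)-E\phi_i(s,t)]\Big|\,\Big\|_p\le8c\sqrt{pm}.$$

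*Proof.* See Appendix.

This inequality controls all three terms in Lemma 1.

**LEMMA 3.** *Under the assumptions above, for $n\ge1$ and $p\ge2$,*

(i) $\ \|\Delta_n\|_p+\|\bar\eta_n\|_p\le K\sqrt{p/n}$;

(ii) $\ \|V_n\|_p\le Kp/n$.

*Proof.* See Appendix.

Parts (i) and (ii) of the next result are Theorem 1 of Gürler and Prewitt (2000). Their assumption that $F$ is also continuous in $x$ is not needed.

**THEOREM 1.** *In the model (2.1), let $F_Y$ be continuous and let $a_G<a_{W_Y}=a_{F_Y}$. Let $b<b_{W_Y}$ and $T_b=\{(y,x):0<y<b,\ 0<x<\infty\}$. Then the remainder in (2.6) satisfies*

$$\|R_n\|_p\le Kp/n\qquad\text{for all } n\ge1,\ p\ge2. \tag{2.7}$$

*Consequently, for every $\gamma>0$,*

(i) $\ \sup_{(y,x)\in T_b}|R_n(y,x)|=O(\log n/n)$ *a.s.;*

(ii) $\ E\big[\sup_{(y,x)\in T_b}|R_n(y,x)|^\gamma\big]=O(n^{-\gamma})$.

*Proof.* By Lemmas 1 and 3,

$$\|R_n\|_p\le K\big(\|V_n\|_p+\|\Delta_n\|_{2p}^2+\|\bar\eta_n\|_{2p}^2\big)\le Kp/n .$$

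The supremum over $T_b$ is at most $\|R_n\|$, so the choice $p=\max(\gamma,2)$ gives (ii). With $K$ as in (2.7), Markov's inequality yields the exponential bound

$$P\big(n\|R_n\|>eKp\big)\le e^{-p},\qquad p\ge2.$$

For $p=2\log n$ the right side is $n^{-2}$, and (i) follows from the Borel–Cantelli lemma. ∎

## 3. APPLICATION TO KERNEL DENSITY ESTIMATION

For completeness we recall how Gürler and Prewitt pass from Theorem 1 to densities, in the case of a product kernel. Let $k$ be a continuous kernel with compact support and finite total variation $v(k)$. Let $b_y,b_x\to0$ be nonrandom positive bandwidths, and put

$$f_n(y,x)=\frac1{nb_yb_x}\sum_i a_n(Y_i)\,k\Big(\frac{y-Y_i}{b_y}\Big)k\Big(\frac{x-X_i}{b_x}\Big),$$

$$\mathcal S_nH(y,x)=\frac1{b_yb_x}\iint H(y-b_ys,\,x-b_xt)\,k(ds)\,k(dt).$$

**COROLLARY 1.** *For such a kernel and bandwidths, and under the assumptions of Theorem 1,*

$$f_n=\mathcal S_nF+\mathcal S_n\bar\xi_n+r_n,$$

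*where $\sup_{T_b}|r_n|$ is $O(\log n/(nb_yb_x))$ a.s. and $O(1/(nb_yb_x))$ in every $L^p$, $p<\infty$.*

*Proof.* Fubini's theorem gives $f_n=\mathcal S_nF_n$, so that $r_n=\mathcal S_nR_n$. Fix $b'\in(b,b_{W_Y})$. For large $n$,

$$\sup_{T_b}|r_n|\le\frac{v(k)^2}{b_yb_x}\ \sup_{y\le b',\,x}|R_n(y,x)| .$$

Now apply (2.7) and the tail bound following it, with $b'$ in place of $b$. ∎

*Remarks.* (1) *A better almost sure order.* Under the assumptions of Theorem 1, $\|R_n\|=O(n^{-1}\log\log n)$ a.s. Results of this kind for univariate product-limit estimators are due to Arcones and Giné (1995) and Giné and Guillou (1999).

To prove it, let $U_n=\sum_{i\ne j\le n}h_{ij}$, with $h_{ij}$ as in (4.4) below. For $i\neq j$, the function $h_{ij}$ has conditional mean zero given either one of the observations $i$ and $j$. Hence $U_n$, like $n\Delta_n$ and $n\bar\eta_n$, is a martingale in $n$ at each argument, and

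$$N_n=\|U_n\|+\|n\Delta_n\|^2+\|n\bar\eta_n\|^2$$

is a submartingale. Lemma 3 and its proof give $\|N_n\|_p\le Kpn$, and Lemma 1 gives $n^2\|R_n\|\le K(n+N_n)$. By the inequalities of Doob and Markov with $p=2\log\ell$,

$$P\Big(\max_{n\le2^\ell}N_n>K2^\ell\log\ell\Big)\le\ell^{-2},\qquad \ell\ge3.$$

The Borel–Cantelli lemma now gives $N_n=O(n\log\log n)$ a.s., as required.

(2) *Several covariates.* The bound (2.7) remains true for $X\in\mathbb R^d$, with $K$ depending also on $d$. The only change is in Lemma 2, where Doob's inequality is applied once more for each additional coordinate.

## 4. APPENDIX

We use two textbook inequalities, both for $p\ge2$.

* *Doob's inequality* (Doob (1953)). A nonnegative submartingale $M_1,\dots,M_m$ satisfies $\|\max_{j}M_j\|_p\le2\|M_m\|_p$.
* *Khintchine's inequality* (see de la Peña and Giné (1999)). For independent symmetric signs $\sigma_i$ and real numbers $w_i$, we have $\|\sum_i\sigma_iw_i\|_p\le(p\sum_iw_i^2)^{1/2}$.

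*Proof of Lemma 1.* On $J$ the function $\bar F_Y=aC$ is continuous, and $d\bar F_Y=-a\,dW_Y$. By the product rule and (2.4),

$$d(\bar F_Y\bar L_n)=a\,d(W_{Y,n}-W_Y)-\bar\eta_n\,dW_Y .$$

This says that $\bar\xi_n(y,\infty)=\bar F_Y(y)\bar L_n(y)$. Therefore, at any point $u=Y_i\le b$,

$$\begin{aligned}
R_n(u-,\infty)&=\bar F_Y(u)-\bar F_{Y,n}(u-)-\bar F_Y(u)\bar L_n(u-)\\
&=aC-a_nC_n-(C\bar\eta_n-a\Delta_n)\\
&=\Delta_n\bar\eta_n-C_n\,(a_n-a+\bar\eta_n).
\end{aligned} \tag{4.1}$$

On the other hand, (2.2), (2.3) and (2.5) give

$$Q(y,x):=R_n(y,x)+V_n(y,x)=\int_0^y(a_n-a+\bar\eta_n)(u)\,W_n(du,x). \tag{4.2}$$

Put $q(u)=\Delta_n(u)\bar\eta_n(u)+V_n(u-,\infty)$. Substituting (4.1) into (4.2), we obtain the exact equation

$$Q(y,x)=\sum_{i:\,Y_i\le y,\ X_i\le x}\frac{q(Y_i)-Q(Y_i-,\infty)}{nC_n(Y_i)}. \tag{4.3}$$

Take $x=\infty$ first. By (4.3), $Q(\cdot,\infty)$ is a step function which starts at zero and changes only at the $Y_i$, where

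$$Q(Y_i,\infty)=(1-\theta_i)\,Q(Y_i-,\infty)+\theta_i\,q(Y_i),\qquad\theta_i=\frac1{nC_n(Y_i)}\in(0,1].$$

By induction over the ordered $Y_i$, we get $|Q(y,\infty)|\le\|q\|$ on $J$. Every numerator in (4.3) is therefore at most $2\|q\|$ in absolute value.

If $\|\Delta_n\|\le\varepsilon/2$, every denominator in (4.3) is at least $n\varepsilon/2$. There are at most $n$ terms, so $\|Q\|\le4\|q\|/\varepsilon$ and

$$\|R_n\|\le\|V_n\|+\frac4\varepsilon\big(\|\Delta_n\|\,\|\bar\eta_n\|+\|V_n\|\big),$$

which implies the assertion. If $\|\Delta_n\|>\varepsilon/2$, the assertion follows from the trivial bound $\|R_n\|\le1+\|\bar\xi_n\|\le K$. ∎

*Proof of Lemma 2.* Let $(\phi_i')$ be an independent copy of $(\phi_i)$, and let $\sigma_i$ be independent symmetric signs, independent of both. By Jensen's inequality and the symmetry of $\phi_i-\phi_i'$, the norm to be estimated is at most

$$\Big\|\sup_{s,t}\Big|\sum_i\sigma_i(\phi_i-\phi_i')\Big|\,\Big\|_p\le2\,\Big\|\sup_{s,t}\Big|\sum_i\sigma_i\phi_i\Big|\,\Big\|_p .$$

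Condition on the vectors $(w_i,A_i,B_i)$, so that only the signs are random. Label the vectors so that $A_1\le\dots\le A_m$. Then $\sup_{s,t}|\sum_i\sigma_i\phi_i|\le\max_jM_j$, where

$$M_j=\max_t\Big|\sum_{i\le j}\sigma_iw_iI(B_i\le t)\Big| .$$

As the maximum of the absolute values of finitely many martingales, $M_j$ is a submartingale. Hence $\|\max_jM_j\|_p\le2\|M_m\|_p$.

Now relabel so that $B_1\le\dots\le B_m$. Then $M_m\le\max_j|\sum_{i\le j}\sigma_iw_i|$, and the inequalities of Doob and Khintchine give

$$\|M_m\|_p\le2\Big\|\sum_i\sigma_iw_i\Big\|_p\le2c\sqrt{pm}.$$

This bound does not depend on the conditioning, and the lemma follows. ∎

*Proof of Lemma 3.* (i) Lemma 2, applied to $(1,T_i,-Y_i)$ at the points $(s,t)=(u,-u)$, gives $\|\Delta_n\|_p\le8\sqrt{p/n}$. Applied to $(I(Y_i\in J)/C(Y_i),\,Y_i,\,0)$, it bounds the norm $\|\cdot\|_p$ of the first integral in (2.4) by $8\varepsilon^{-1}\sqrt{p/n}$. The second integral in (2.4) is at most $\varepsilon^{-2}\|\Delta_n\|$ in absolute value. Since $\|\bar\eta_n\|\le\varepsilon^{-1}\|\bar L_n\|+\varepsilon^{-2}\|\Delta_n\|$, part (i) follows.

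(ii) We have $n^2V_n=\sum_{i,j\le n}h_{ij}$, where

$$h_{ij}(y,x)=\eta_i(Y_j)I(Y_j\le y,X_j\le x)-\int_0^y\eta_i(u)\,W(du,x),\qquad\|h_{ij}\|\le K. \tag{4.4}$$

For each ordered pair $i\ne j$, exactly one quarter of the subsets $D\subset\{1,\dots,n\}$ contain $i$ but not $j$. Hence

$$n^2V_n=\sum_ih_{ii}+\frac4{2^n}\sum_DH_D,\qquad H_D=\sum_{i\in D}\sum_{j\notin D}h_{ij}. \tag{4.5}$$

Fix $D$ and put $g=\sum_{i\in D}\eta_i$. Part (i), for a sample of size $|D|$, gives $\|g\|_p\le K\sqrt{pn}$. Moreover,

$$H_D(y,x)=\sum_{j\notin D}\Big[g(Y_j)I(Y_j\le y,X_j\le x)-\int_0^yg(u)\,W(du,x)\Big].$$

Given the observations indexed by $D$, the function $g$ is fixed and the other observations are still i.i.d. So Lemma 2 applies conditionally to the vectors $(g(Y_j),Y_j,X_j)$, $j\notin D$, with $c=\|g\|$. Taking $p$th powers and then expectations, we obtain

$$\|H_D\|_p\le8\sqrt{pn}\,\|g\|_p\le Kpn .$$

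By (4.5) and Minkowski's inequality, $n^2\|V_n\|_p\le Kn+4Kpn$, which proves (ii). ∎
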